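# The crossing threshold of joint quantile regression in vector-valued RKHSs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint quantile regression couples several quantile levels through a matrix-valued kernel and leaves their intercepts free. It keeps the quantile property, and experiments suggest that it reduces crossing. We determine how many equispaced levels it can fit from $n$ observations before its curves cross. We assume a smooth kernel across levels, polynomially many levels, regularization $\lambda\gg(\log n)^4/n$, and convergence to strictly increasing heteroscedastic curves near which the conditional density is positive and continuous. The first crossing then occurs at a sharp threshold, an explicit constant times $n/\log n$, and the crossing loss vanishes if and only if there are $o(n)$ levels. A dimension-free, finite-sample ordering guarantee needs only a bounded response, a bounded conditional density and a strong enough coupling. In contrast, there are high-dimensional linear models in which $p$ independent ridge-penalized curves, however they are tuned, can be ordered only at an excess risk of order $\sqrt{p/n}$ or more. In these models the joint estimator stays ordered, with excess risk $O(1/\sqrt n)$, for $p$ up to a constant times $n/\log n$.

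## 1 Introduction

For a pair $(X,Y)$ with a scalar response, a family of conditional quantile curves describes how the distribution of $Y$ varies with $X$. Estimated curves should be ordered, and each should leave the right fraction of the sample below it. The second requirement, the *quantile property*, follows from minimizing the pinball loss with a free intercept [13, 19]. The first is usually enforced by constraints or by sorting, which may destroy the second.

Sangnier, Fercoq and d'Alché-Buc [17] proposed to rely on multi-task learning instead. They couple the levels through the norm of a vector-valued Reproducing Kernel Hilbert Space (RKHS) and impose no ordering. They argued that an intermediate coupling should give curves that are heteroscedastic, ordered and faithful to the quantile property. Their evidence on crossing is experimental and uses five levels.

This paper establishes when that mechanism works and where it stops working. The contributions are:

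- **i)** a finite-sample guarantee that the joint estimator orders a number of curves proportional to $n/\log n$, in any dimension, if the conditional density is bounded and the coupling is strong enough;
- **ii)** the exact threshold for the first crossing, including its constant, when the estimator has a regular heteroscedastic limit;
- **iii)** a second threshold, at order $n$ levels, for the crossing loss of [17] in the same setting;
- **iv)** lower bounds for independent estimation with linear and Sobolev kernels, including a separation by a factor $\sqrt p$ in excess risk among ordered fits.

No method with the quantile property can strictly order more than $2n+1$ curves. Under these assumptions, the kernel alone therefore comes within a logarithm of the best possible resolution.

## 2 Problem definition

### 2.1 Quantile regression

Let $\mathcal X$ be a separable metric space and $(X_i,Y_i)_{1\le i\le n}$ an *iid* sample of $(X,Y)$. We assume throughout that $|Y|\le a$ and that $Y$ given $X=x$ has a density $\varphi(x,\cdot)\le L$. The conditional $\tau$-quantile $\mu_\tau$ minimizes $\mathbb E[\ell_\tau(Y-h(X))]$, where $\ell_\tau(r)=\max(\tau r,(\tau-1)r)$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

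### 2.2 Multiple quantiles and crossing

Fix a compact interval $T\subset(0,1)$ of length $|T|>0$. The levels $\tau_1<\dots<\tau_p$, with $p\ge2$, are equispaced and include the endpoints of $T$. Set
$$\Delta=\frac{|T|}{p-1},\qquad m=n\Delta,\qquad N_j=\lceil n\tau_j\rceil,\qquad \tau_0=\min(\tau_1,1-\tau_p).$$
Thus $m$ is the nominal number of observations between neighbouring curves.

Curves $h=(h_1,\dots,h_p)$ are *ordered* if $h_1(x)<\dots<h_p(x)$ for every $x\in\mathcal X$. They *cross* if $h_j(x)>h_l(x)$ for some $x$ and some $j<l$. Their risk and crossing loss are
$$R(h)=\frac1p\sum_{j=1}^p\mathbb E[\ell_{\tau_j}(Y-h_j(X))],\qquad \Lambda(h)=\sum_{j=1}^{p-1}\mathbb E[(h_j(X)-h_{j+1}(X))_+],$$
where the expectations are over a new observation.

The *band* of a pair $j<l$ is the set of $i$ such that $h_j(X_i)\le Y_i\le h_l(X_i)$. The quantile property makes every band nonempty. For ordered curves, an observation lies in at most two bands of neighbouring levels. This gives the limit $p\le 2n+1$ stated above.

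### 2.3 Related work

Crossing can be removed by constraints [19, 4, 1] or by rearrangement [7]. The extension of [17] to a continuum of levels [6] adds a penalty on negative derivatives. In online forecasting, ordering and calibration have been reconciled through isotonic projection [9]. All these methods act on crossing directly.

Less is known about unconstrained estimators. Linear regression quantiles are monotone at the centroid of the design [3]. In fixed dimension they are also monotone, with probability tending to one, on suitably coarse grids of levels [15]; this is the closest predecessor of our results. Univariate total variation denoising is automatically non-crossing [11]. We know of no earlier ordering guarantee or crossing threshold for the estimator of [17]. Its quantile deviation bound, with the margin optimized, has precision $n^{-1/4}$, whereas our question arises at scale $\log n/n$.

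The constant in our threshold comes from the large deviation mechanism behind the Erdős–Rényi law and the laws of extreme spacings [10, 8]. Those results concern independent variables. Here the residuals depend on an infinite-dimensional fit to the same data. We use stability of strongly convex problems [5], which was applied to the interpolated points of kernel quantile regression in [12]. We also use factorial moment bounds [18], an adaptation of the switching method [14], and the bump functions of quadrature lower bounds [16].

## 3 Vector-valued RKHS for joint quantile regression

### 3.1 Joint estimation

Let $k$ be a continuous kernel on $\mathcal X$ and $B$ a kernel on $T$, both at most $1$ on the diagonal. We assume that $\tau\mapsto B(\tau,\cdot)$ is continuously differentiable in the RKHS of $B$, with derivative of norm at most $\nu$. The choice of [17], $B(\tau,\tau')=e^{-\gamma(\tau-\tau')^2}$, has $\nu=\sqrt{2\gamma}$. Matérn kernels of order at least $3/2$ also qualify.

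Let $\mathcal K$ be the RKHS of the product kernel on $\mathcal X\times T$, and write $f_j=f(\cdot,\tau_j)$. Every $f\in\mathcal K$ satisfies $|f|\le\|f\|$ and $|\partial_\tau f|\le\nu\|f\|$. For deterministic $\lambda>0$ and $c\in(0,\infty]$, the joint estimator $\hat h_j=\hat f_j+\hat b_j$ solves
$$\underset{\|f\|\le c,\ b\in\mathbb R^p}{\text{minimize}}\quad\frac1{np}\sum_{i=1}^n\sum_{j=1}^p\ell_{\tau_j}(Y_i-f_j(X_i)-b_j)+\frac\lambda2\|f\|^2. \tag{1}$$
For $c=\infty$, the representer theorem shows that this is the learning problem of [17] with matrix-valued kernel $k(x,x')\,(B(\tau_j,\tau_l))_{j,l}$. A finite $c$ adds the norm constraint used in their generalization bounds.

The solution $\hat f$ is unique. As in [17], $\hat b_j$ is the $N_j$-th smallest residual $Y_i-\hat f_j(X_i)$, so that
$$\#\{i:Y_i<\hat h_j(X_i)\}<n\tau_j\le\#\{i:Y_i\le\hat h_j(X_i)\}. \tag{2}$$

### 3.2 Limit curves

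In asymptotic statements, only $\lambda$ and $p$ vary with $n$.

**Assumption 3.1.**

1. $\lambda n/(\log n)^4\to\infty$ and $\log p=O(\log n)$.
2. $\|\hat f-f^\circ\|\to0$ in probability for some $f^\circ\in\mathcal K$.
3. Let $b^\circ(\tau)$ be the $\tau$-quantile of $Y-f^\circ(X,\tau)$ and $h^\circ=f^\circ+b^\circ$. For some $\epsilon_0>0$, the density $\varphi(x,\cdot)$ is at least $\epsilon_0$ within distance $\epsilon_0$ of $h^\circ(x,\tau)$. It has there a modulus of continuity that does not depend on $(x,\tau)\in\mathcal X\times T$.

The limit $h^\circ$ need not be the true quantile function. The second condition holds in two standard situations.

**Proposition 3.2** (Convergence; proof in Appendix B). *Let $c=\infty$ and $p\to\infty$. Condition 2 holds in each of the following cases.*

*(a) $\lambda$ is fixed.*

*(b) $\lambda\to0$, $\lambda\sqrt n\to\infty$, and the model is well specified: $\mu_\tau(x)=f^*(x,\tau)+b^*(\tau)$ on $\mathcal X\times T$ for some $f^*\in\mathcal K$.*

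*In case (b), if $X$ has full support and the conditional quantiles are unique, then $h^\circ(x,\tau)=\mu_\tau(x)$.*

Under Assumption 3.1, the implicit function theorem applied to $\mathbb P(Y\le h^\circ(X,\tau))=\tau$ shows that $b^\circ$ is continuously differentiable. Define
$$s=\partial_\tau h^\circ,\qquad \underline s(\tau)=\inf_x s(x,\tau),\qquad v=s-\underline s,\qquad \psi(x,\tau)=\varphi(x,h^\circ(x,\tau)).$$
These functions are bounded, and continuous in $\tau$ uniformly in $x$. Differentiating the same identity gives $\mathbb E[\psi s]=1$. The quantity that governs crossing is
$$\rho(\tau)=\mathbb E[\psi(X,\tau)v(X,\tau)]=1-\underline s(\tau)\,\mathbb E[\psi(X,\tau)],\qquad \rho^*=\max_{\tau\in T}\rho(\tau).$$
It measures heteroscedasticity. Parallel limit curves have $\rho^*=0$, and $\rho^*<1$ exactly when $\inf\partial_\tau h^\circ>0$.

## 4 Theoretical analysis

For $\rho\in(0,1)$, let $I(\rho)=\rho-1-\log\rho>0$. Our first result needs neither a limit nor a correct model.

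**Theorem 4.1** (Finite-sample ordering). *Let $c<\infty$, $\lambda\le1$ and $2c\nu L<\rho<1$. Then*
$$\mathbb P(\hat h\text{ is not ordered})\le Cn\,e^{-mI(\rho)}+Cn^2e^{-\lambda n/C},$$
*where $C$ depends only on $\rho,c\nu,L,T$. In particular, if $\lambda=n^{-1/2}$ and $p\le|T|I(\rho)\,n/(2\log n)$, then $\hat h$ satisfies (2), is ordered with probability $1-O(1/n)$, and*
$$\mathbb E[R(\hat h)]\le\inf_{\|f\|\le c,\ b}R(f+b)+\frac{C(a+c+c^2)}{\sqrt n}.$$

*Sketch of proof (full derivation in Appendices A.1–A.3).* If two neighbouring curves meet, the region between them has probability less than $\rho\Delta$. By (2), it still contains more than $m$ observations. This would be a Poisson large deviation if the region were independent of those observations. The key is that an observation in the region lies on a known side of every distant curve. Its response affects only a few of the $p$ tasks, so it moves the fit by about $1/(\lambda np)$ rather than $1/(\lambda n)$. This is negligible compared with the width of the region. □

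The main result identifies the exact threshold, without any smallness condition on $\nu$.

**Theorem 4.2** (Crossing threshold). *Suppose that Assumption 3.1 holds and $0<\rho^*<1$. Let*
$$p_n^*=|T|\,(\rho^*-1-\log\rho^*)\,\frac n{\log n}.$$
*For every fixed $\epsilon>0$:*

*(i) if $p\le(1-\epsilon)p_n^*$, then $\hat h$ is ordered with probability tending to one;*

*(ii) if $p\ge(1+\epsilon)p_n^*$, then $\hat h$ crosses with probability tending to one.*

*Sketch of proof (full derivation in Appendices A.4–A.6).* Part (i) refines the previous argument with the local density and slope. For (ii), we resample the responses lying in one short block of levels. This creates a crossing in the block with probability at least about $e^{-mI(\rho^*)}$, while the other curves move by $o(1/n)$. The modified block can be identified from the new sample, and there are $n^{1-o(1)}$ blocks to choose from. Samples without a crossing must therefore be rare. □

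When $h^\circ$ is the true quantile function, $\psi=1/s$ and
$$\rho(\tau)=1-\frac{\mathbb E[\varphi(X,\mu_\tau(X))]}{\sup_x\varphi(x,\mu_\tau(x))}.$$
The threshold then depends only on the distribution and on $T$. For a well-specified location-scale model with scale $\sigma(x)$, this gives $\rho^*=1-\mathbb E[\inf\sigma/\sigma(X)]$. Suppose, for instance, that $\sigma(X)$ is uniform on $[0.2,1.2]$, the range of the synthetic example in [17], and that $T=[0.1,0.9]$. Then $\rho^*\approx0.64$ and $p_n^*\approx0.068\,n/\log n$.

Just above this threshold, crossings are too rare to affect the crossing loss. That criterion has its own threshold.

**Theorem 4.3** (Crossing loss). *Suppose that Assumption 3.1 holds, that $\rho^*<1$, and that $s(X,\tau)$ is not almost surely constant for some $\tau\in T$. Then $\Lambda(\hat h)\to0$ in probability if and only if $p/n\to0$.*

*Sketch of proof (full derivation in Appendices A.4 and A.6).* If $m\to\infty$, a vanishing fraction of neighbouring pairs cross, each by $O(\Delta)$. If $m$ stays bounded, resampling shows that a positive fraction cross by order $1/n$ on a set of inputs of positive probability. □

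Thus, with free intercepts, refining the grid to order $n$ levels brings crossing back, even when the model is correct and the estimator is uniformly consistent.

## 5 Comparison with independent estimation

The independent estimator uses the scalar RKHS of $k$, with norm $\|\cdot\|_k$. For each $j$, the curve $h_j=f_j+b_j$ is any minimizer of
$$\frac1n\sum_{i=1}^n\ell_{\tau_j}(Y_i-f(X_i)-b)+\frac{\lambda_j}2\|f\|_k^2,\qquad\lambda_j>0.$$
Its curves can be flattened by increasing the penalties, so ordering and risk must be compared together. Let $R^*$ be the risk of the true quantiles.

**Theorem 5.1** (Separation in risk). *Let $T=[1/4,3/4]$. There are absolute constants $\kappa,C,p_0>0$ such that, whenever $p_0\le p\le n$, there is a distribution, with $k$ the linear kernel on the support $\mathcal X$ of $X$, for which the following hold.*

*(i) With probability at least $0.9$, every choice of $\lambda_1,\dots,\lambda_p$ that gives ordered independent curves also gives $R(h)-R^*\ge\kappa\sqrt{p/n}$.*

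*(ii) The joint estimator with Gaussian $B$, $\gamma=1/32$, $c=1$ and $\lambda=n^{-1/2}$ satisfies $\mathbb E[R(\hat h)]-R^*\le C/\sqrt n$. It is ordered with probability at least $1-C/n$ if $p\le\kappa n/\log n$.*

In the worst case over dimensions, independent estimation thus orders a bounded number of curves at risk $O(1/\sqrt n)$, even with data-dependent penalties. A polynomial gap in the number of curves remains in fixed dimension.

**Theorem 5.2** (Sobolev kernels). *Let $\mathcal X$ be the $d$-dimensional torus, let $X$ have a density bounded below, and let $\|f\|_k^2$ be proportional to $\int f\,(1-\nabla^2)^\alpha f$ for an integer $\alpha>d/2$. Suppose that $\lambda_j=\lambda$ for all $j$ and that $\lambda n\to\infty$. With probability tending to one, the independent curves are ordered only if $p\le Cn\lambda^{d/(2\alpha)}$.*

*Sketch of proofs (full derivation in Appendix C).* Subtract the optimality conditions at two neighbouring levels. The kernel mean of the whole sample must be reproduced, to precision of order $\lambda$, by the roughly $n/p$ observations in one band. Lower bounds for quadrature then limit $p$. □

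## 6 Conclusion

Under the assumptions of Section 4, coupling quantile levels through a kernel prevents crossing up to an explicit constant times $n/\log n$ levels, while preserving the quantile property. Beyond that point the free intercepts follow chance clusters of residuals and the curves cross. The crossing loss still vanishes until the number of levels is of order $n$.

Our guarantees use deterministic tuning and levels bounded away from $0$ and $1$. Cross-validated parameters and the boundary case $\rho^*=1$ remain open. The lower bounds of Section 5 concern the stated kernels without post-processing, and do not say that joint estimation is better for every problem.

## A Detailed proofs

By (2), the band of $j<l$ contains more than $(l-j)m$ observations. In particular, $\hat h_l-\hat h_j$ is nonnegative somewhere. Writing $\operatorname{osc}=\sup-\inf$, we have
$$\operatorname{osc}(\hat h_l-\hat h_j)\le2\nu\|\hat f\|(\tau_l-\tau_j),\qquad \hat h_j-\hat h_l\le2\nu\|\hat f\|(\tau_l-\tau_j). \tag{3}$$

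Let $\Xi_j(r)$ be the largest absolute difference between the empirical and true risks at level $j$, over $\|f\|\le r$ and $|b|\le a+r$. This range contains every optimal intercept. The Rademacher bound for Lipschitz losses and bounded kernels [2] gives, with an absolute constant,
$$\mathbb E[\Xi_j(r)]\le C(a+r)/\sqrt n. \tag{4}$$

### A.1 Removing responses

Let $J$ be a nonempty interval of level indices. The indices before $J$ are called *lower*, those after $J$ *upper*, and both kinds *outer*. An observation is *enclosed* if it lies strictly above all lower curves and strictly below all upper curves.

For $S\subset\{1,\dots,n\}$, let $z_S$ consist of all the inputs and of the responses outside $S$.

**Lemma A.1.** *Let $|S|<n\tau_0$ and $\eta\ge2|S||J|/(\lambda np)$. There are a function $f^S\in\mathcal K$ and curves $h_j^S$, for outer $j$, which depend on the sample only through $z_S$ and have the following properties.*

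*(a) If every point of $S$ is enclosed by $\hat h$, then $\|\hat f-f^S\|\le\eta$ and $|\hat h_j-h_j^S|\le2\eta$ for every outer $j$.*

*(b) Suppose that every $i\in S$ satisfies $Y_i>h_j^S(X_i)+2\eta$ for all lower $j$ and $Y_i<h_j^S(X_i)-2\eta$ for all upper $j$. Then every point of $S$ is enclosed by $\hat h$.*

*Proof.* By linear programming duality,
$$\Phi_\tau(r):=\min_b\sum_i\ell_\tau(r_i-b)=\max\Big\{\sum_i(\tau-u_i)r_i:\ u\in[0,1]^n,\ \sum_iu_i=n\tau\Big\}.$$
A maximizer fills the weights $u_i$ in increasing order of the $r_i$. Define $\Phi^0_\tau$ and $\Phi^1_\tau$ by also imposing $u_i=0$, respectively $u_i=1$, on $S$. Both problems are feasible because $|S|<n\tau_0$.

Eliminating $b$ from (1) gives the objective
$$F(f)=\frac1{np}\sum_j\Phi_{\tau_j}\big((Y_i-f_j(X_i))_i\big)+\frac\lambda2\|f\|^2.$$
Let $\tilde F$ be obtained by using $\Phi^0$ at the lower levels and $\Phi^1$ at the upper levels. Let $F^S$ be obtained from $\tilde F$ by also using $\Phi^0$ on $J$. All three objectives are $\lambda$-strongly convex. Denote the minimizers of the last two over $\|f\|\le c$ by $\tilde f$ and $f^S$. The responses in $S$ enter $F^S$ through an additive constant, so $f^S$ depends only on $z_S$.

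At a vector with distinct entries, the gradient of $\Phi_\tau-\Phi_\tau^0$ is $u^0-u$, the difference of the two maximizers. These have the same sum, $u^0=0$ on $S$, and $u^0\ge u$ outside $S$. Hence $\|u^0-u\|_1\le2|S|$. It follows that $\tilde F-F^S$ is Lipschitz with constant $2|S||J|/(np)$. Adding the two strong convexity inequalities gives $\|\tilde f-f^S\|\le\eta$.

Now let $f$ be any function whose curves, with order-statistic intercepts, enclose $S$. At a lower level, $N_j$ residuals outside $S$ are strictly smaller than all those in $S$. At an upper level, $n-N_j+1$ residuals outside $S$ are strictly larger than all those in $S$. These strict inequalities persist near $f$, so the imposed weights are optimal and $F=\tilde F$ near $f$. By convexity, $\hat f=\tilde f$ as soon as either of them encloses $S$.

Set $h_j^S=f_j^S+b_j^S$, where $b_j^S$ is an order statistic of the residuals of $f^S_j$ outside $S$. Its rank is $N_j$ for lower $j$ and $N_j-|S|$ for upper $j$. Order statistics are $1$-Lipschitz for the supremum norm. In case (a), $\hat f=\tilde f$ and $\hat b_j$ has this same rank outside $S$, which proves the claim. In case (b), the margin $2\eta$ ensures that $\tilde f$ encloses $S$, so $\hat f=\tilde f$ does too. □

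### A.2 Counting observations in a band

For $\epsilon>0$ and $\rho\in(0,1)$, define
$$n_\epsilon=n\min\Big(\frac{\tau_0}2,\frac{\epsilon\lambda|T|}{24L}\Big),\qquad \Gamma_\rho(u)=\frac{u+1}\rho\,e^{-uI(\rho)}.$$

**Lemma A.2.** *Fix a level $j$, an integer $w\ge1$, and deterministic functions $W\ge0$ and $0\le\bar\varphi\le L$ on $\mathcal X$. Take $J=\{l:|l-j|\le w\}$. Let $Z$ count the enclosed observations such that*
$$0\le Y_i-\hat h_j(X_i)\le W(X_i)\quad\text{and}\quad\varphi(X_i,Y_i)\le\bar\varphi(X_i).$$
*If $n\,\mathbb E[\bar\varphi(X)W(X)]+\epsilon wm\le\rho M$, then $\mathbb P(Z>M)\le\Gamma_\rho(M\wedge n_\epsilon)$.*

*Proof.* Let $\bar q=\min((1-\rho)M,n_\epsilon)$ and $q=\lfloor\bar q\rfloor$. For sets of size $q$, Lemma A.1 applies with $\eta=6qw\Delta/(\lambda n|T|)$, and $4nL\eta\le\epsilon wm$.

Choose an observation lying exactly on $\hat h_j$, and let $S$ consist of $q$ other counted observations. The value $\hat b_j$ is attained by a residual outside $S$. Among those residuals, at most $N_j-1$ are smaller than $\hat b_j$, and at least $N_j-q$ are no larger. So $\hat b_j$ is their order statistic of some rank $N\in\{N_j-q,\dots,N_j\}$.

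Let $r^S_{(N)}$ be the corresponding order statistic for $f_j^S$. By Lemma A.1(a), every $i\in S$ satisfies
$$Y_i-f_j^S(X_i)-r^S_{(N)}\in[-2\eta,\ W(X_i)+2\eta],\qquad\varphi(X_i,Y_i)\le\bar\varphi(X_i).$$
For fixed $S$ and $N$, this event has probability at most $\prod_{i\in S}\bar\varphi(X_i)(W(X_i)+4\eta)$ given $z_S$. Averaging over the inputs bounds its probability by $(\rho M/n)^q$. There are at least $\binom{Z-1}q$ choices of $S$ when $Z>M$. Summing over $S$ and $N$ therefore gives
$$\mathbb P(Z>M)\le(q+1)\prod_{i=1}^q\frac{\rho M}{M-i}.$$

The function $G(u)=\log\frac{M-u}{\rho M}$ is nonnegative and decreasing on $[0,(1-\rho)M]$, where its integral is $MI(\rho)$. Hence
$$\sum_{i=0}^qG(i)\ge\int_0^{\bar q}G\ge\frac{\bar q\,I(\rho)}{1-\rho}\ge(M\wedge n_\epsilon)I(\rho).$$
Since $G(0)=\log(1/\rho)$ and $q\le M\wedge n_\epsilon$, the result follows. □

The next lemma obtains enclosure by considering the widest offending pair. Given deterministic margins $\sigma_{jl}\ge0$, call a pair $j<l$ *tight* if $\inf(\hat h_l-\hat h_j)\le\sigma_{jl}$.

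**Lemma A.3.** *Let $\mathcal G$ be an event. Suppose that each pair $j<l$ has deterministic functions $W\ge0$ and $0\le\bar\varphi\le L$ such that:*

- *$\mathbb E[\bar\varphi W]\le(\rho-2\epsilon)(\tau_l-\tau_j)$;*
- *on $\mathcal G$, if the pair is tight, then $\hat h_l-\hat h_j\le W$, and $\varphi(X_i,Y_i)\le\bar\varphi(X_i)$ throughout its band.*

*Then, for every integer $w_0\ge1$,*
$$\mathbb P(\mathcal G,\ \text{some pair with }l-j\ge w_0\text{ is tight})\le p\sum_{w=w_0}^p\Gamma_\rho(wm\wedge n_\epsilon). \tag{5}$$

*Proof.* Choose a tight pair with the largest gap $w=l-j$. Every curve of index less than $j-w$ lies strictly below $\hat h_j$. Every curve of index greater than $l+w$ lies strictly above $\hat h_l$. The band, which has more than $wm$ points, is therefore enclosed for $J=\{l':|l'-j|\le2w\}$. Apply Lemma A.2 with half-width $2w$ and $M=wm$, and sum over $j$ and $w$. □

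For $m\ge1$ and $w_0=1$, we have $p(m+1)\le4n$, and summing the series bounds (5) by
$$Cn\,e^{-mI(\rho)}+Cn^2e^{-n_\epsilon I(\rho)/2}, \tag{6}$$
where $C$ depends only on $\rho$.

### A.3 Proof of Theorem 4.1

Take $\sigma_{jl}=0$, $\bar\varphi=L$, $W=2c\nu(\tau_l-\tau_j)$ and $\epsilon=(\rho-2c\nu L)/2$. By (3), Lemma A.3 applies on the whole sample space, and (6) is the required bound. For $m<1$ the bound is trivial after increasing $C$.

The empirical risk of $\hat h$ exceeds that of any competitor by at most $\lambda c^2/2$. Taking expectations and using (4) gives the risk bound. □

### A.4 Ordering below the thresholds

Until the end of Appendix A, Assumption 3.1 holds and $\rho^*<1$. Thus $s$ lies between two positive constants. All $o(\cdot)$ terms have deterministic bounds, uniform in inputs, levels and blocks.

The intercept $\hat b_j$ is within $\|\hat f-f^\circ\|$ of the empirical $\tau_j$-quantile of $Y_i-f^\circ(X_i,\tau_j)$. That empirical quantile is monotone in its order and Lipschitz in the second argument of $f^\circ$. Its consistency on finite nets of $T$ therefore implies uniform consistency. Hence there is a sequence $\epsilon_n\to0$, with $\epsilon_n\ge1/\log n$, such that
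$$\mathcal G=\Big\{\|\hat f-f^\circ\|\le\epsilon_n,\ \max_j\|\hat h_j-h^\circ(\cdot,\tau_j)\|_\infty\le\epsilon_n\Big\}$$
has probability tending to one.

Call a pair *near* if $\tau_l-\tau_j\le\sqrt{\epsilon_n}$. On $\mathcal G$, for large $n$, all other pairs have $\inf(\hat h_l-\hat h_j)>0$. Whenever $\|\hat f-f^\circ\|=o(1)$, near pairs satisfy
$$\hat h_l(x)-\hat h_j(x)=\inf(\hat h_l-\hat h_j)+(\tau_l-\tau_j)\big(v(x,\tau_j)+o(1)\big). \tag{7}$$

Fix $\zeta\in(0,1]$. For near pairs, choose
$$\sigma_{jl}=(1-\zeta)\underline s(\tau_j)(\tau_l-\tau_j),\quad W=\sigma_{jl}+(\tau_l-\tau_j)(v(\cdot,\tau_j)+o(1)),\quad\bar\varphi=L\wedge(\psi(\cdot,\tau_j)+o(1)).$$
For the other pairs, take $\sigma_{jl}=0$ and $W=0$. Then
$$\mathbb E[\bar\varphi W]\le(\tau_l-\tau_j)\big(1-\zeta(1-\rho^*)+o(1)\big).$$
By (7) and the continuity of $\varphi$, Lemma A.3 applies for every fixed $\rho\in(1-\zeta(1-\rho^*),1)$, with a small fixed $\epsilon$.

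**Proof of Theorem 4.2(i).** Take $\zeta=1$, and take $\rho>\rho^*$ so close to $\rho^*$ that $\liminf mI(\rho)/\log n>1$. Both terms of (6) tend to zero. □

From now on, let $w_0=\lceil(\log n)^{3/2}/m\rceil$. For every fixed $\zeta$, the bound (5) tends to zero, because $p$ is at most polynomial in $n$. Letting $\zeta$ decrease slowly gives an event $\mathcal G'\subset\mathcal G$, of probability tending to one, on which every pair with $l-j\ge w_0$ satisfies
$$\inf(\hat h_l-\hat h_j)>0,\qquad\text{and, if it is near,}\quad\inf(\hat h_l-\hat h_j)\ge(\underline s(\tau_j)-o(1))(\tau_l-\tau_j). \tag{8}$$

**Proof of sufficiency in Theorem 4.3.** Suppose that $m\to\infty$, and fix $\rho\in(\rho^*,1)$. On $\mathcal G'$, the band of $(j,j+1)$ is enclosed for $J=\{l:|l-j|\le w_0\}$. Apply Lemma A.2 with the above $W$ and $\bar\varphi$ for $\zeta=1$, with $M=m$, and with $\epsilon=(\rho-\rho^*)/(2w_0)$. The probability that $\mathcal G'$ holds and this pair crosses is at most $\Gamma_\rho(m\wedge n_\epsilon)$, and $n_\epsilon\to\infty$. By (3), each pair contributes at most $C\Delta$ to $\Lambda$. Therefore $\mathbb E[\Lambda(\hat h)\mathbf 1_{\mathcal G'}]\le C\,\Gamma_\rho(m\wedge n_\epsilon)\to0$. □

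### A.5 Resampling a block

Assume now that $m=O(\log n)$. Fix $t>0$, numbers $0<\rho<\rho'$, and a closed interval $T_1$ of positive length in the interior of $T$, such that
$$\min_{\tau\in T_1}\mathbb E\big[\psi(X,\tau)(v(X,\tau)-t)_+\big]>\rho'. \tag{9}$$
Set
$$D=\lceil(\log n)^2/m\rceil,\qquad\delta=D\Delta\sim\frac{(\log n)^2}n,\qquad\eta=\frac{2\delta^2}{\lambda|T|}=o(1/n).$$

Divide the levels in $T_1$ into $H\sim|T_1|/\delta$ consecutive blocks, discarding a remainder. A block $\beta$ has endpoints $j_1$ and $j_2=j_1+D$, and inner levels $J=\{j_1+1,\dots,j_2-1\}$. Within a block, we evaluate $s,v,\psi$ at $\tau_{j_1}$ and write $g=(v-t)_+/s\in[0,1]$. Let
$$\hat h^-=\max_{j\le j_1}\hat h_j,\qquad\hat h^+=\min_{j\ge j_2}\hat h_j,$$
and let $S_\beta$ be the set of enclosed observations. The sets $S_\beta$ are disjoint.

On $\mathcal G'$, (3) and (8) give
$$\hat h^-=\hat h_{j_1}+o(\delta),\qquad\hat h^+=\hat h_{j_2}+o(\delta). \tag{10}$$
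Moreover, $\hat h_{j_1}\le\hat h^-<\hat h_{j_1+w_0}$ and $\hat h_{j_2-w_0}<\hat h^+\le\hat h_{j_2}$. Since $w_0m=o(n\delta)$, (2) yields
$$\#\{i:Y_i\le\hat h^-(X_i)\}=n\tau_{j_1}+o(n\delta),\qquad(1-o(1))n\delta\le|S_\beta|\le n\delta. \tag{11}$$

**Lemma A.4.** *There is a sequence $\epsilon'_n\to0$ with the following property. Let $\mathcal F_\beta$ be the event that $\mathcal G'$ holds and*
$$\|\hat h^+-\hat h^--\delta s\|_\infty\le\epsilon_n'\delta,\qquad\sum_{i\in S_\beta}g(X_i)\ge\rho'n\delta. \tag{12}$$
*With probability tending to one, at least $\kappa H$ of the events $\mathcal F_\beta$ occur.*

*Proof.* Group the blocks into runs $[\tau',\tau'']$ of length between $\sqrt{\epsilon_n}$ and $3\sqrt{\epsilon_n}$. There are $O(\sqrt{\log n})$ runs, and $s,v,\psi,g$ vary by $o(1)$ along each. We work on $\mathcal G'$.

Put $u_\beta=\inf(\hat h_{j_2}-\hat h_{j_1})/\delta$. By (7), the increment over a block is $\delta(u_\beta+v+o(1))$. The increments over a run add up to $(\tau''-\tau')(s+o(1))$, so the average of the $u_\beta$ is $\underline s+o(1)$. By (8), each $u_\beta$ is at least $\underline s-o(1)$. Markov's inequality shows that $u_\beta=\underline s+o(1)$ for all but a vanishing fraction of the blocks. With (10), this gives the first part of (12) for those blocks.

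Next, the sum of $g(X_i)$ over the observations between $h^\circ(\cdot,\tau')$ and $h^\circ(\cdot,\tau'')$ has mean $n(\tau''-\tau')(\mathbb E[\psi sg]+o(1))$ and variance at most $n$. The number of observations within $\epsilon_n$ of these two curves has mean $O(n\epsilon_n)$ and variance at most $n$. By Chebyshev's inequality, with probability tending to one, the sum between the fitted end curves is $n(\tau''-\tau')(\mathbb E[\psi sg]+o(1))$ in every run.

By (2) and (11), the sets $S_\beta$ cover these observations except for a vanishing fraction. The numbers $(n\delta)^{-1}\sum_{S_\beta}g(X_i)$ lie in $[0,1]$. By (9), their average exceeds $\rho'$ by a constant. A positive fraction of them are therefore at least $\rho'$. □

Fix a block and an event $\mathcal E\subset\mathcal F_\beta$. Call $(S,z_S)$ *admissible* if $\mathbb P(\mathcal E,S_\beta=S\mid z_S)>0$. In that case, $z_S$ can be completed into a *reference sample* that belongs to $\mathcal E$ and has $S_\beta=S$.

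Lemma A.1 applies to such an $S$ with the above $\eta$. Let $h^{S,-}$ and $h^{S,+}$ be the maximum of its lower curves and the minimum of its upper curves. Let $\mathbb P_*$ be the law of the sample conditioned on $z_S$ and on
$$h^{S,-}(X_i)+6\eta<Y_i<h^{S,+}(X_i)-6\eta\qquad\text{for all }i\in S. \tag{13}$$
Under $\mathbb P_*$, the responses in $S$ are independent.

**Lemma A.5.** *For large $n$, the following hold.*

*(a) Under $\mathbb P_*$, the function $\hat f$ is within $2\eta$ in norm of its value for the reference sample. Every outer curve is uniformly within $4\eta$ of its value for that sample.*

*(b) If a random variable $Z\ge0$ satisfies $\mathbb E_*[Z]\ge\omega$ for every admissible $(S,z_S)$, then $\mathbb E[Z]\ge\omega\,\mathbb P(\mathcal E)/2$.*

*Proof.* By Lemma A.1(b), condition (13) makes $S$ enclosed. Applying Lemma A.1(a) to both samples proves (a).

Under (13), the points of $S$ are more than $4\eta$ inside $(\hat h^-,\hat h^+)$. The other points were not enclosed in the reference sample, so by (a) they are not that far inside. Thus
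$$S=\{i:\hat h^-(X_i)+4\eta<Y_i<\hat h^+(X_i)-4\eta\}.$$
It follows that the events "$(S,z_S)$ is admissible and (13) holds" are disjoint for distinct $S$.

By Lemma A.1(a), the event $S_\beta=S$ forces each response in $S$ into the interval (13) enlarged by $8\eta$ at each end. The intervals have length at least $\kappa\delta$, and the density on them lies between two positive constants. Hence, for admissible $(S,z_S)$,
$$\mathbb P(\mathcal E,S_\beta=S\mid z_S)\le(1+C\eta/\delta)^{n\delta}\,\mathbb P((13)\mid z_S)\le2\,\mathbb P((13)\mid z_S),$$
because $n\eta\to0$. Integrating $Z$ over the disjoint events and summing over $S$ proves (b). □

**Lemma A.6.** *Let $w=\lceil1/m\rceil$ and $M=wm\in[1,\max(m,2)]$. Let $j$ lie in the middle third of the block, and put $l=j+w$. For large $n$ and every admissible $(S,z_S)$,*
$$\mathbb P_*\Big(\hat h_l-\hat h_j\le\frac Mn\big(v-t+o(1)\big)\text{ on }\mathcal X\Big)\ge\kappa\,e^{-M(I(\rho)+Ct)}.$$
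*The constant $C$ does not depend on $t$.*

*Proof.* Let $\theta=(j-j_1)/D\in[1/3,2/3]$. Apply (7), (10) and (12) to the reference sample. They give a number $b_0$ such that
$$h^{S,-}-f_j^S-b_0=-\theta\delta s+o(\delta),\qquad h^{S,+}-f_j^S-b_0=(1-\theta)\delta s+o(\delta).$$
Put $e_i=Y_i-f_j^S(X_i)-b_0$. For $i\in S$, the $e_i$ are independent under $\mathbb P_*$. Each has density $(1+o(1))/(\delta s(X_i))$ on an interval with the endpoints just displayed. For $i\notin S$, we have $|e_i|\ge\kappa\delta$. By (11), the number of negative $e_i$ outside $S$ is $N_j-\theta|S|+o(n\delta)$.

Let $e_*$ be the $N_j$-th smallest of all the $e_i$. Apply Chebyshev's inequality to the counts, and to the sums of $g$, above and below the points $\pm\epsilon\delta$, where $\epsilon\to0$ slowly. With $\mathbb P_*$-probability at least $1/2$,
$$e_*=o(\delta)\qquad\text{and}\qquad\sum_{i\in S:\,e_i>e_*}g(X_i)\ge(1-\theta)(\rho'-o(1))\,n\delta.$$
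On this event, condition on $e_*$, on the index attaining it, and on the set of indices above it. The remaining $e_i$, $i\in S$, are independent, each restricted to its side of $e_*$. We impose one condition on each side.

*Below $e_*$*, we require every point to satisfy $e_i\le e_*-tM/n$. This is automatic outside $S$. A point of $S$ fails with probability at most $CtM/(n\delta)$, so the requirement has probability at least $e^{-CtM}$.

*Above $e_*$*, we require at least $q=\lceil M\rceil+1$ points to satisfy $e_i\le e_*+(M/n)(v(X_i)-t)_+$. The success probabilities of the points of $S$ are
$$\pi_i=(1+o(1))\frac{M\,g(X_i)}{(1-\theta)n\delta}.$$
Their sum is at least $\rho M$, and their maximum is $O(1/\log n)$. Decreasing them can only make the requirement less likely, so we may assume that they sum to $\rho M$. The probability of exactly $q$ successes is then at least
$$\frac{(\rho M-q\max_i\pi_i)^q}{q!}\prod_i(1-\pi_i)\ge\kappa M^{-1/2}e^{-MI(\rho)-o(M)}\ge\kappa\,e^{-M(I(\rho)+t)},$$
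by Stirling's formula.

Suppose that both requirements hold. By Lemma A.1, $Y_i-\hat h_j(X_i)$ differs from $e_i-e_*$ by at most $2\eta$. Since $v\ge0$, at least $N_j-1+q\ge N_l$ observations lie on or below the curve
$$\hat h_j+(M/n)(v-t)+2\eta.$$
By Lemma A.5(a), relation (7) holds under $\mathbb P_*$. This curve is therefore within $o(M/n)$ of $\hat f_l$ plus a constant. The definition of $\hat b_l$ as an order statistic gives $\hat h_l\le\hat h_j+(M/n)(v-t+o(1))$. □

### A.6 Crossing above the thresholds

**Proof of Theorem 4.2(ii).** Here $\limsup MI(\rho^*)/\log n<1$. Choose $\rho<\rho'<\rho^*$ close to $\rho^*$, then $T_1$, and then a small $t$, so that (9) holds and
$$\limsup\frac{M(I(\rho)+Ct)}{\log n}<1.$$
Let $\omega$ be the lower bound of Lemma A.6. Since $H=n^{1-o(1)}$, we have $\omega H\to\infty$.

Call a block *marked* if two of its inner levels $j<l$ satisfy $\inf(\hat h_l-\hat h_j)\le-t/(2n)$. Let $\mathcal A_\beta$ be the event that $\beta$ is the only marked block. These events are disjoint.

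Let $\mathcal N$ be the event that $\hat h$ does not cross, and take $\mathcal E=\mathcal N\cap\mathcal F_\beta$. Since $\inf v=0$, the event of Lemma A.6 marks $\beta$. The reference sample has no crossing. By Lemma A.5(a), outer curves therefore cross by at most $8\eta=o(1/n)$ under $\mathbb P_*$, and no other block is marked. Hence $\mathbb P_*(\mathcal A_\beta)\ge\omega$. Lemmas A.5(b) and A.4 give
$$1\ge\sum_\beta\mathbb P(\mathcal A_\beta)\ge\frac\omega2\sum_\beta\mathbb P(\mathcal N\cap\mathcal F_\beta)\ge\frac{\kappa\omega H}2\big(\mathbb P(\mathcal N)-o(1)\big).$$
Thus $\mathbb P(\mathcal N)\to0$. □

**Proof of necessity in Theorem 4.3.** If $p/n$ does not tend to zero, pass to a subsequence on which $m$ is bounded. At a level where $v(X,\tau)$ is not constant, choose $t$ strictly between its essential infimum and essential supremum. By continuity, there are $T_1$ and $0<\rho<\rho'$ such that (9) holds and $\mathbb E[(t-v(X,\tau))_+]\ge\kappa$ on $T_1$.

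Let $\mathcal B=\{\|\hat f\|\le\|f^\circ\|+1\}$. Let $Z_\beta$ be $\mathbf 1_{\mathcal B}$ times the contribution to $\Lambda(\hat h)$ of the neighbouring pairs inside block $\beta$. Take $\mathcal E=\mathcal F_\beta$, so that $\mathcal B$ holds under $\mathbb P_*$.

The middle third of the block contains at least $n\delta/(4M)$ non-overlapping pairs $(j,j+w)$. By Lemma A.6 and subadditivity of the positive part, each contributes at least $\kappa M/n$ with $\mathbb P_*$-probability at least $\kappa$. Hence $\mathbb E_*[Z_\beta]\ge\kappa\delta$, and Lemmas A.5(b) and A.4 give
$$\mathbb E[\Lambda(\hat h)\mathbf 1_{\mathcal B}]\ge\kappa\delta\sum_\beta\mathbb P(\mathcal F_\beta)\ge\kappa.$$
By (3), $\Lambda(\hat h)\mathbf 1_{\mathcal B}$ is bounded by a constant. It therefore cannot tend to zero in probability. □

## B Convergence of the estimator

We prove Proposition 3.2. Let $Q_\tau(f)=\min_b\mathbb E[\ell_\tau(Y-f(X,\tau)-b)]$. This function is convex and continuous in $f$. It is Lipschitz in $\tau$, uniformly over bounded sets of $f$.

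Let $Q$ be its average over $T$, $Q^p$ its average over the grid, and $\hat Q$ the empirical version of $Q^p$. On any fixed ball, (4) and the Lipschitz property give
$$\sup|\hat Q-Q^p|=O_{\mathbb P}(n^{-1/2}),\qquad\sup|Q^p-Q|=O(1/p).$$
Let $f_n$ minimize $Q^p+\frac\lambda2\|\cdot\|^2$. If $(f_n)$ is bounded and $\lambda\sqrt n\to\infty$, strong convexity on the unit ball around $f_n$ gives $\|\hat f-f_n\|^2=O_{\mathbb P}(1/(\lambda\sqrt n))$. It remains to show that $f_n$ converges.

In case (a), let $f^\circ$ minimize $Q+\frac\lambda2\|\cdot\|^2$. The same argument gives $\|f_n-f^\circ\|^2=O(1/p)$.

In case (b), the functions that minimize every $Q_\tau$ form a closed convex set containing $f^*$. Let $f^\circ$ be its element of least norm. Comparing $f_n$ with $f^\circ$ gives
$$\|f_n\|\le\|f^\circ\|,\qquad Q(f_n)\le Q(f^\circ)+O(\lambda+1/p).$$
Every weak limit point of $(f_n)$ thus minimizes $Q$. By continuity in $\tau$, it minimizes every $Q_\tau$, and by the norm bound it equals $f^\circ$. Weak convergence and the norm bound imply strong convergence.

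Finally, $h^\circ(\cdot,\tau)$ has the same risk as $\mu_\tau$. If the conditional quantiles are unique, the two functions agree almost surely. By continuity and full support, they agree everywhere. □

## C Dual analysis of independent estimation

The optimality conditions provide weights $u_{ij}\in[0,1]$, equal to $1$ strictly below $h_j$ and to $0$ strictly above it, such that
$$\sum_iu_{ij}=n\tau_j,\qquad\lambda_jf_j=\frac1n\sum_i(\tau_j-u_{ij})\,k(X_i,\cdot). \tag{14}$$
Suppose that the curves are ordered, and let $Z_j$ be the size of the band of $(j,j+1)$. Then $\sum_jZ_j\le2n$. For a fixed $j$, the differences $w_i=u_{i,j+1}-u_{ij}$ vanish outside this band and sum to $m$.

### C.1 Proof of Theorem 5.1

**The distribution.** Let $\xi$ be a uniform sign, $V$ uniform on the unit sphere of $\mathbb R^d$ with $d=100n^2$, and $U$ uniform on $[0,1]$, all independent. Set
$$X=(\sigma\xi,V/2),\qquad Y=2U-1+\sigma\xi\,e^{-(U-1/2)^2/32},\qquad\sigma^2=\kappa_0\sqrt{p/n},$$
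where the absolute constant $\kappa_0\le1/4$ is chosen below. Then $|Y|\le3/2$ and $\mu_\tau(x)=2\tau-1+x_1B(\tau,1/2)$. Its derivative in $\tau$ lies in $[1,3]$, so the conditional density lies in $[1/3,1]$ on its support. The function $x_1B(\tau,1/2)$ has norm $1$ in $\mathcal K$, and $2c\nu L=1/2$. Part (ii) follows from Theorem 4.1.

**A good event.** Let $G$ be the Gram matrix of the $V_i$. Since $\mathbb E\|G-\mathrm{Id}\|_F^2\le n^2/d$, we have $G\succeq\mathrm{Id}/2$ with probability at least $0.96$. The bound (4) also holds for the scalar RKHS. By Markov's inequality, with probability at least $0.94$, all but $p/8$ levels have $\Xi_j(1/2)\le C/\sqrt n$. We work on the intersection of these events, which does not depend on the penalties.

**Ordering forces large penalties.** Consider ordered independent curves. We may assume that $R(h)-R^*\le1$. Since $X$ and $Y$ are centered, Jensen's inequality bounds the risk at level $j$ from below by $|b_j|/4$. The average of the $|b_j|$ is thus at most $10$. The numbers $b_j=\mathbb E[h_j(X)]$ increase with $j$, so $|b_j|\le40$ for $p/4\le j\le3p/4$. For $p_0$ large, at least $p/4$ indices therefore satisfy
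$$Z_j\le20n/p\le n/8,\qquad b_{j+1}-b_j\le800/p.$$

Fix such an index and define
$$e_i=\frac{\tau_{j+1}-u_{i,j+1}}{\lambda_{j+1}}-\frac{\tau_j-u_{ij}}{\lambda_j}=A(u_{i,j+1})-\frac{w_i}{\lambda_j},\qquad A(u)=\frac{\tau_{j+1}-u}{\lambda_{j+1}}-\frac{\tau_j-u}{\lambda_j}.$$
At least $n/8$ observations lie above both curves and have $e_i=A(0)$. At least $n/8$ lie below both and have $e_i=A(1)$. Since $A$ is affine, $|A|\le\sqrt{8/n}\,\|e\|_2$ on $[0,1]$. Summing over the band gives
$$m/\lambda_j\le\big(Z_j\sqrt{8/n}+\sqrt{Z_j}\big)\|e\|_2\le2\sqrt{Z_j}\,\|e\|_2.$$

Now average the inequality $h_{j+1}>h_j$ over the two signs of the first coordinate, and minimize over the sphere. By (14),
$$b_{j+1}-b_j\ge\frac1{4n}\Big\|\sum_ie_iV_i\Big\|\ge\frac{\|e\|_2}{6n}.$$
Since $m\ge n/(2p)$, these inequalities give $\lambda_j\ge\kappa_1\sqrt{p/n}$ for an absolute constant $\kappa_1$ that does not depend on $\kappa_0$.

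**Large penalties force bias.** At least $p/8$ of these indices also have $\Xi_j(1/2)\le C/\sqrt n$. Suppose that $\|f_j\|_k\ge1/2$ for one of them, and rescale $f_j$ to norm $1/2$. By convexity, the objective at the rescaled function, with its optimal intercept, is no larger than at $f=0$. The constant predictor $2\tau_j-1$ has excess risk at most $\sigma^2/2$. Hence
$$\lambda_j/8\le\sigma^2/2+2\,\Xi_j(1/2).$$
This is impossible if $\kappa_0\le\kappa_1/8$ and $p_0$ is large enough.

So $\|f_j\|_k<1/2$ at these levels, while the true first coefficient exceeds $3/4$. For each $V$, the prediction error is then at least $\sigma/4$ at one of the two inputs $(\pm\sigma,V/2)$. The lower bound on the density gives an excess risk of at least $\kappa\sigma^2$ at each such level. Averaging over the levels proves (i). □

### C.2 Proof of Theorem 5.2

Comparison with the zero function gives $\|f_j\|_k^2\le2a/\lambda$ and $n^{-1}\sum_i|h_j(X_i)|\le C$. The empirical and true kernel means differ by $O_{\mathbb P}(n^{-1/2})$ in norm. As $\lambda n\to\infty$, we obtain $\max_j|\mathbb E[h_j(X)]|\le C$ with probability tending to one. For ordered curves, the lower bound on the input density then gives $\int(h_p-h_1)\le C$. Some $j$ therefore satisfies
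$$1\le Z_j\le\frac{8n}{p-1},\qquad\int(h_{j+1}-h_j)\le\frac Cp.$$

We may assume that $p\ge(\log n)^2$, since $n\lambda^{d/(2\alpha)}$ grows at least as a power of $n$. Partition the torus into $N^d$ equal cubes, where $N=\lceil(16n/(p-1))^{1/d}\rceil$. By the Chernoff bound, with probability tending to one, each concentric cube of half the side length contains at least $\kappa n/N^d$ inputs.

At least half of the cubes contain no input from the band. Place a rescaled smooth bump inside each of these cubes, equal to $1$ on the concentric cube. Let $g\ge0$ be the sum of the bumps and $\bar g=\int g$. Since $g$ vanishes on the band, (14) gives
$$\lambda\langle f_{j+1}-f_j,g\rangle_k=\frac1n\sum_i(\Delta-w_i)g(X_i)\ge\kappa\Delta.$$
Also $\langle f_{j+1}-f_j,1\rangle_k=0$ by (14), and $\langle1,g-\bar g\rangle_k=0$. The left-hand side therefore equals
$$\lambda\langle h_{j+1}-h_j,g-\bar g\rangle_k\le C\lambda\,\big\|(1-\nabla^2)^\alpha(g-\bar g)\big\|_\infty\int(h_{j+1}-h_j)\le\frac{C\lambda N^{2\alpha}}p.$$
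Thus $\lambda N^{2\alpha}\ge\kappa$. Since $N^d\le Cn/p$, we conclude that $p\le Cn\lambda^{d/(2\alpha)}$. □
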